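# ERASEMENT OF THE WHOLE BOUNDARY AND WEAK COMPACTNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether regularization by erasement keeps some boundary point of every convex body, bounded or not, of a Banach space. For a bounded closed convex rounding set, this is so if and only if the rounding set is weakly compact. In every nonreflexive space we construct an unbounded convex body with a $C^1$ boundary which loses all its boundary points, however small the rounding ball. If the space is not a Grothendieck space, for instance if it is separable and nonreflexive, the same loss occurs for the unit ball of a norm arbitrarily close to the given one.

## 1. Introduction

Most smoothing procedures move a set even where it needs no smoothing. The regularization by erasement of Martínez-Legaz and Penot [12] was designed to avoid this defect. It replaces a closed set $E$ by the closure of the union of the translates of a small rounding set which fit inside $E$. In a Euclidean space, almost every boundary point of a convex body is left in place by a small enough ball [13]. In a general Banach space, the regularized sets of a convex body converge to it [12, Prop. 4.3], but this does not tell whether any boundary point is left in place.

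Our aim is to decide whether the process always keeps something of the boundary. We show that a bounded closed convex rounding set keeps a boundary point of every convex body, unbounded bodies included, exactly when it is weakly compact. When it is not, the loss need not be due to corners. Every nonreflexive space, with its given norm, contains a convex body with a $C^1$ boundary all of whose regularizations by balls lie in its interior. Such a space also carries a Lipschitz convex function of class $C^1$ which is everywhere strictly smaller than each of its regularizations by balls.

The positive half of this answer is obtained by the method of Lau [11]. The negative half is our main result. It does not follow from the mere existence, given by the theorem of James [8], of a linear form which does not attain its supremum on the rounding set. Such a form defines a half-space whose boundary is touched by no inscribed translate, but the closure in the definition of the process restores this boundary entirely.

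Section 2 contains the definitions, two examples and the positive result. In section 3 we select the linear forms from which the bodies and functions of section 4 are built. Section 5 gives bounded examples in all spaces which are not Grothendieck spaces, and in infinite dimensional $C(K)$ spaces. The last section discusses earlier work and a question which we leave open.

The mechanism can be pictured as follows. A ball pushed towards the boundary is stopped by a sequence of near contacts which has no limit. We arrange that, at every boundary point and for every radius, such a sequence stops the ball before it arrives at that point.

## 2. Boundary points which are kept

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and $\sigma_B(f):=\sup f(B)$ for $f\in X^*$. Following [12], for a closed set $E$ and a nonempty set $B$ we put

$$E\boxminus B:=\{x: x+B\subset E\},\qquad E'_B:=(E\boxminus B)+B,\qquad E_B:=\operatorname{cl}(E'_B).$$

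When $B=tB_X$ we write $E'_t$ and $E_t$. A *convex body* is a closed convex set, different from $X$, with nonempty interior. It may be unbounded.

DEFINITION 2.1. A boundary point $y$ of $E$ is *kept* by $B$ if $y\in E_{tB}$ for some $t>0$. The set $E$ is *peeled* by $B$ if no boundary point is kept, that is, if $E_{tB}\subset\operatorname{int}(E)$ for all $t>0$.

These notions do not change when $B$ is translated or dilated. Peeling by balls is never uniform. Indeed, if $E$ is a convex body and $x+tB_X\subset E$, the largest ball with center $x$ contained in $E$ lies in $E_t$ and is at distance zero from the boundary.

EXAMPLE. If $f\in X^*$ does not attain its norm and $E:=\{f\le 0\}$, then $E'_t=\operatorname{int}(E)$ but $E_t=E$. All boundary points are kept.

EXAMPLE. In $X:=c_0$ let $\psi(x):=\sum_{n\ge1}x_n^{2n}$ and $E:=\{\psi\le1\}$. If $x+tB_X\subset E$, testing with finitely supported vectors gives $\sum(|x_n|+t)^{2n}\le1$. Hence $\sum\max(|y_n|,t)^{2n}\le1$ for all $y\in E'_t$, and so for all $y\in E_t$. Since $|y_n|<t$ for some $n$, we get $\psi(y)<1$. Thus $E$ is peeled by $B_X$.

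The next proof is the argument of [11], with a gauge in place of the norm.

PROPOSITION 2.2. *Let $B$ be a nonempty bounded set on which every $f\in X^*$ attains its supremum, and let $E$ be a convex body. Then the boundary points of $E$ which belong to $E'_{tB}$ for some $t>0$ are dense in $\operatorname{bd}(E)$.*

PROOF. We may assume $0\in\operatorname{int}(E)$. Let $j$ be the gauge of $E$ and let $r(x):=\sup_{b\in B}j(x+b)$. The function $r$ is convex and Lipschitz, and $r-j$ is bounded. As $r(x+z)\le r(x)+j(z)$, every $f\in\partial r(x)$ satisfies $f\le j$. Let

$$Z_n:=\{x:\ f(x)+\sigma_B(f)\le r(x)-1/n\ \text{ for some } f\in\partial r(x)\}.$$

This set is closed, by weak\* compactness of dual balls and weak\* lower semicontinuity of $\sigma_B$.

Suppose $x\in\operatorname{int}(Z_n)$, and take $s>0$ with $x+s(x+B)\subset Z_n$. Given $b\in B$, let $x':=x+s(x+b)$ and let $f\in\partial r(x')$ be as in the definition of $Z_n$. Since $x'+b=(1+s)(x+b)$, we have $(1+s)f(x+b)\le r(x')-1/n$. Therefore

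$$r(x)\ge r(x')-sf(x+b)\ge\frac{r(x')}{1+s}+\frac{s}{(1+s)n}\ge j(x+b)+\frac{s}{(1+s)n}.$$

Taking the supremum over $b$ gives a contradiction. By the Baire theorem, the complement of $\bigcup_n Z_n$ is dense.

For $x$ in this complement, take $f\in\partial r(x)$ and $b\in B$ with $f(b)=\sigma_B(f)$. Then $j(x+b)\ge f(x+b)\ge r(x)$, so that $j(x+b)=r(x)$. Given $y\in\operatorname{bd}(E)$, choose such pairs $(x_m,b_m)$ with $\|x_m-my\|\le1$. Then $r(x_m)/m\to1$. For large $m$ and $t_m:=1/r(x_m)$ we have $t_mx_m+t_mB\subset E$, and the boundary points $t_m(x_m+b_m)$ converge to $y$.

## 3. A dual point of view

In this section $B$ is a closed convex set which is not weakly compact, $0\in B\subset B_X$, and $p:=\sigma_B$. The function $p$ is nonnegative, sublinear and $1$-Lipschitz.

We use Rosenthal's theorem [17]: a uniformly bounded sequence of real functions on a set has a subsequence which either converges pointwise or is equivalent, for the supremum norm, to the canonical basis of $\ell_1$.

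LEMMA 3.1. *There exist $\theta\in(0,1]$ and a sequence $\mathbf g=(g_n)$ in $B_{X^*}$ with one of the following properties:*

- (I) *$g_n\to0$ pointwise on $B$, and $p(k)\ge\theta$ for every convex combination $k$ of the $g_n$;*
- (II) *$\max(p(k),p(-k))\ge\theta\sum|a_n|$ for every finite sum $k=\sum a_ng_n$.*

PROOF. The weak\* closure of $B$ in $X^{**}$ contains some $z\notin X$. Let $0<2\theta<d(z,X)$. The norm of $z$ on the annihilator of a finite dimensional subspace $Y$ of $X$ is $d(z,Y)>2\theta$. So we can choose inductively $f_n\in B_{X^*}$ vanishing at $b_1,\dots,b_{n-1}$ with $z(f_n)>2\theta$, and then $b_n\in B$ with $f_i(b_n)>2\theta$ for $i\le n$.

Apply Rosenthal's theorem to the restrictions of the $f_n$ to $B$. Its second alternative gives (II), after decreasing $\theta$. In the first one, let $v$ be a weak\* cluster point of the subsequence and put $g_n:=(f_n-v)/2$ along it. Then $g_n\to0$ on $B$. Since $v(b_j)=0$ for all $j$, every convex combination $k$ of the $g_n$ satisfies $k(b_j)>\theta$ for large $j$.

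We fix $\mathbf g$ and one of the two cases. A coefficient is called *admissible* if it is nonnegative in case (I); in case (II) every real number is admissible. For a sequence $\mathbf h=(h_n)_{n\ge0}$, let $S_n(\mathbf h)$ be the set of finite sums $\sum_{m\ge n}a_mh_m$ with admissible coefficients and $\sum|a_m|=1$. A *block sequence* of $\mathbf h$ is a sequence of such sums whose sets of indices are disjoint and successive. The block sequences of $\mathbf g$ lie in $B_{X^*}$ and inherit (I) or (II).

Among them, write $\mathbf k\prec\mathbf h$ if $\mathbf k$, deprived of finitely many terms, is a block sequence of $\mathbf h$. This relation is transitive, and every decreasing sequence has a lower bound, obtained by diagonal selection. We deduce a stabilization principle.

(S) *Let countably many functions $\Psi$ of a block sequence be bounded below and satisfy $\Psi(\mathbf k)\le\Psi(\mathbf h)$ for $\mathbf k\prec\mathbf h$. Then below any block sequence there is an $\mathbf h$ such that $\Psi(\mathbf k)=\Psi(\mathbf h)$ for all these $\Psi$ and all $\mathbf k\prec\mathbf h$.*

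Indeed, list the functions as $(\Psi_n)$, each one infinitely often. Choose $\mathbf h^{n+1}\prec\mathbf h^n$ minimizing $\Psi_n$ below $\mathbf h^n$ up to $2^{-n}$, and take a lower bound of $(\mathbf h^n)$.

LEMMA 3.2. *Given $M>0$ and positive numbers $\eta_n$, there is a block sequence $\mathbf h$ of $\mathbf g$ such that, for every weak\* cluster point $w$ of $\mathbf h$ and every $n\ge0$,*

$$|p(f+sw+tk)-p(f+sw+tk')|\le\eta_n \tag{1}$$

*whenever $f=\sum_{m<n}a_mh_m$, $|a_m|\le M$, $|s|\le1$, $0\le t\le M$ and $k,k'\in\operatorname{cl}(S_n(\mathbf h))$.*

PROOF. Let $H$ be the norm closed span of $\mathbf g$, which is separable. For a block sequence $\mathbf h$ and $(f,s)\in H\times\mathbf R$, put

$$q_{\mathbf h}(f,s):=\sup_{b\in B}\Big(f(b)+|s|\limsup_n|h_n(b)|\Big).$$

This function is convex and $1$-Lipschitz in each variable, and $q_{\mathbf k}\le q_{\mathbf h}$ for $\mathbf k\prec\mathbf h$. Applying (S) with a countable dense set of pairs $(f,s)$, we get $\mathbf h'$ such that $q_{\mathbf k}=q_{\mathbf h'}=:q$ for all $\mathbf k\prec\mathbf h'$. In the same way we get $\mathbf h''\prec\mathbf h'$ below which all the functions

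$$\Psi_{f,s,t}(\mathbf h):=\lim_n\ \sup\{q(f+tk,s):k\in S_n(\mathbf h)\},\qquad (f,s,t)\in H\times\mathbf R\times\mathbf R_+,$$

are constant.

We first show that the oscillation of $\chi(k):=q(f+tk,s)$ on $S_n(\mathbf h'')$ tends to $0$. Write $\Psi:=\Psi_{f,s,t}$ and $\beta:=\Psi(\mathbf h'')$. If the assertion fails, there are $\eta>0$ and a block sequence $\mathbf k$ of $\mathbf h''$ with $\chi(k_n)\le\beta-\eta$ for all $n$. In case (I), convexity gives $\Psi(\mathbf k)\le\beta-\eta$, which is impossible. In case (II), consider the block sequence

$$d_n:=(k_{2n}-k_{2n+1})/2. \tag{2}$$

Since $\limsup\chi(-k_n)\le\beta$, we have $\limsup\chi(\pm d_n)\le\beta-\eta/2$. Convexity then gives $\Psi(\mathbf d)\le\beta-\eta/2$, which is again impossible. By the Lipschitz property, the oscillation tends to $0$ uniformly on compact sets of parameters $(f,s,t)$.

Next we find a subsequence of $\mathbf h''$ all of whose weak\* cluster points $w$ satisfy

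$$p(f+sw)=q(f,s)\qquad\text{for all }(f,s)\in H\times\mathbf R. \tag{3}$$

In case (I) both sides equal $p(f)$. In case (II) the inequality $\le$ is automatic. Let $(f,s)$, $\eta>0$ and a subsequence $\mathbf k$ of $\mathbf h''$ be given, and define $\mathbf d$ by (2). As $q_{\mathbf d}=q$, some $b\in B$ satisfies

$$f(b)+|s|\limsup|d_n(b)|\ge q(f,s)-\eta.$$

Put $\alpha_\pm:=\limsup(\pm sk_n(b))$. Then $|s|\limsup|d_n(b)|\le(\alpha_++\alpha_-)/2$ and $f(b)+\alpha_-\le q(f,s)$. It follows that $f(b)+\alpha_+\ge q(f,s)-2\eta$. Along a subsequence for which $sk_n(b)\to\alpha_+$, every cluster point $w$ thus satisfies $p(f+sw)\ge q(f,s)-2\eta$. Repeating this for a countable dense set of triples $(f,s,\eta)$ and taking a diagonal subsequence, we obtain (3).

Finally we extract $\mathbf h$ from this subsequence. Once $h_0,\dots,h_{n-1}$ are chosen, the parameters $(f,s,t)$ in (1) range over a compact set. It suffices to take all the remaining terms so far out that the above oscillation is at most $\eta_n$ on this set. Then (3) and the continuity of $p$ yield (1).

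The next statement is all that will be needed from this section.

PROPOSITION 3.3. *There exist $c>0$, $u\in X^*$ with $\|u\|>2$, and a sequence $(e_n)_{n\ge1}$ in $2B_{X^*}$ having $0$ as a weak\* cluster point, such that the following holds for $f=u+\sum_m c_me_m$ and $\tau\ge0$, whenever $\tau+\sum|c_m|\le1$.*

- (a) *In case (I), $e_n\to0$ pointwise on $B$ and, if all $c_m\ge0$,*
$$\liminf_n p(f+\tau e_n)\ge p(f)+c\tau .$$
- (b) *In case (II), for each $n$ such that $c_n=0$,*
$$\tfrac12\big(p(f+\tau e_n)+p(f-\tau e_n)\big)\ge p(f)+c\tau-4^{-n}.$$

PROOF. Put $c:=\theta/2$ and $R:=12/\theta$. Apply Lemma 3.2 with $M:=R+2$ and $\eta_j:=\theta4^{-j}/16$. Let $w$ be a weak\* cluster point of $(h_{2n-1})$, and set

$$u:=Rh_0+\sum_{m\ge1}2^{-m}h_{2m},\qquad e_n:=h_{2n-1}-w .$$

Consider $g=sw+\sum_{j\ge0}a_jh_j$, where $|s|\le1$, the coefficients of even index are those of $u$, and the coefficients of odd index are admissible with absolute values of sum at most $1$. We claim that

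$$p(g)\ge p(g-a_jh_j)+c|a_j|-\eta_j\qquad(j\ge0). \tag{4}$$

Put

$$T_j:=\sum_{m\ge j}|a_m|,\qquad F_j:=sw+\sum_{m<j}a_mh_m,\qquad \mu_j:=\frac{p(g)-p(F_j)}{T_j}.$$

Then $2^{-j}\le T_j\le M$ and $T_0\ge R$. We have $p(g-sw)\ge\theta T_0-\eta_0$. This is immediate in case (I), and in case (II) it follows from (1) with $n=0$, $s=0$ and $k'=-k$. Taking $g=u$ shows that $\|u\|\ge p(u)>2$. In general, since $\|sw\|\le1$, we get $\mu_0\ge\theta-3/R=3\theta/4$.

The form $(g-F_j)/T_j$ belongs to $\operatorname{cl}(S_j(\mathbf h))$. The convexity of $p$ on the segment $[F_j,g]$, together with (1), gives

$$p(F_j+tk)\le p(g)-(T_j-t)\mu_j+\eta_j \tag{5}$$

for $0\le t\le T_j$ and $k\in\operatorname{cl}(S_j(\mathbf h))$. With $t=|a_j|$ and $tk=a_jh_j$, this yields

$$\mu_{j+1}\ge\mu_j-\eta_j/T_{j+1}\ge\mu_j-\theta2^{-j}/8 .$$

Hence $\mu_j\ge c$ for all $j$. Now (4) is obtained from (5) with $t=T_{j+1}$ and $tk=\sum_{m>j}a_mh_m$.

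We apply (4) with $j=2n-1$, noting that $\eta_{2n-1}\le4^{-n}$. In case (I), $w$ vanishes on $B$, so that $e_n\to0$ on $B$ and

$$p(f+\tau e_n)\ge p(f-c_ne_n)+c\tau-4^{-n}.$$

As $c_n\to0$, this proves (a). In case (II), when $c_n=0$, we get

$$p(f\pm\tau e_n)\ge p(f\mp\tau w)+c\tau-4^{-n}.$$

Averaging the two inequalities and using the convexity of $p$ proves (b).

## 4. Erasement of the whole boundary

We now build a function whose supremum over any translate of $tB$ exceeds, by a fixed amount, the supremum of an affine function passing through a prescribed point of its graph. This margin is what survives the passage to the closure.

THEOREM 4.1. *Let $B$ be a bounded closed convex subset of $X$ which is not weakly compact. There is a Lipschitz convex function $\varphi$ from $X$ onto $\mathbf R$ such that, for every $y\in X$ and $t>0$, there are $f\in X^*$ and $\delta>0$ with*

$$\sup_{b\in B}\varphi(x+tb)\ge\varphi(y)+f(x-y)+t\sigma_B(f)+\delta\qquad\text{for all }x\in X. \tag{6}$$

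*Every sublevel set of $\varphi$ is an unbounded convex body peeled by $B$. If $B$ has nonempty interior, $\varphi$ can be chosen of class $C^1$.*

PROOF. The statement is not affected by translating or dilating $B$, so we may use the setting of Proposition 3.3. We shall take

$$\varphi:=u+\sum_{n\ge1}2^{-n}\varphi_n,$$

with $\varphi_n$ convex, $2$-Lipschitz and $|\varphi_n(0)|\le1$. Since $\|u\|>2$, such a function maps $X$ onto $\mathbf R$.

Fix $y$, $t$ and subgradients $f_i\in\partial\varphi_i(y)$. For an integer $n$ to be chosen, put $g:=u+\sum_{i\ne n}2^{-i}f_i$. If $e\in X^*$ satisfies $\varphi_n\ge e-1/n$, then

$$\varphi(z)\ge\varphi(y)+g(z-y)+2^{-n}\big(e(z)-1/n-\varphi_n(y)\big)\qquad(z\in X).$$

Consequently, for all $x$,

$$\sup_{b\in B}\varphi(x+tb)\ge\varphi(y)+g(x-y)+t\,p(g+2^{-n}e)+2^{-n}\big(e(x)-1/n-\varphi_n(y)\big). \tag{7}$$

*Case (II).* Let $\varphi_n(x):=(e_n(x)^2+n^{-2})^{1/2}$. Then $f_i=s_ie_i$ with $|s_i|\le1$. Average (7) over $e=\pm e_n$ and use Proposition 3.3 (b) with $\tau=2^{-n}$. We get (6) with $f:=g$ and

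$$\delta:=2^{-n}\big(ct-2^{-n}t-1/n-\varphi_n(y)\big).$$

Since $0$ is a cluster point of $(e_n)$, we have $\liminf\varphi_n(y)=0$. Hence $\delta>0$ for some $n$.

*Case (I).* Let $A_n$ be the set of nonnegative sequences $a=(a_m)_{m\ge n}$ with $\sum a_m\le1$. Put $Q(a):=\frac12\big((\sum a_m)^2+\sum a_m^2\big)$ and

$$\varphi_n(x):=\sup_{a\in A_n}\Big(\sum a_me_m(x)-\frac1nQ(a)\Big). \tag{8}$$

Then $\varphi_n\ge e_m-1/n$ for $m\ge n$. Moreover $\varphi_n\le\sup_{m\ge n}e_m$, this supremum being nonnegative because $0$ is a cluster point of $(e_m)$.

We choose $f_i$ as follows. Take a maximizing sequence $(a^j)$ for $\varphi_i(y)$ which converges coordinatewise to some $a\in A_i$, and let $f_i$ be a weak\* cluster point of $(\sum_ma^j_me_m)_j$. Then $f_i\in\partial\varphi_i(y)$. Since $e_m\to0$ on $B$, the form $f_i$ coincides on $B$ with $\sum a_me_m$. Thus $g$ coincides on $B$ with a form $u+\sum c_me_m$ where $c_m\ge0$ and $\sum c_m\le1-2^{-n}$. Proposition 3.3 (a) gives

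$$\liminf_m p(g+2^{-n}e_m)\ge p(g)+c2^{-n}.$$

Let $v$ be a weak\* cluster point of $(e_m)$ with $v(y)=\limsup e_m(y)$. It vanishes on $B$, and $\limsup e_m(x)\ge v(x)$ for all $x$. Taking $e=e_m$ in (7) and passing to the upper limit in $m$, we get (6) with $f:=g+2^{-n}v$ and

$$\delta:=2^{-n}\big(ct-1/n+v(y)-\varphi_n(y)\big).$$

As $\limsup\varphi_n(y)\le v(y)$, we have $\delta>0$ for large $n$.

*Sublevel sets.* For $r\in\mathbf R$, the set $E:=\{\varphi\le r\}$ is a convex body. It is unbounded since $\varphi$ is Lipschitz and not bounded below. Let $y\in\operatorname{bd}(E)$, so that $\varphi(y)=r$, and let $t>0$. If $x+tB\subset E$, then (6) gives $f(x+tb)\le f(y)-\delta$ for all $b\in B$. Thus $f\le f(y)-\delta$ on $E_{tB}$, and $y\notin E_{tB}$.

*Smoothness.* A Fréchet differentiable continuous convex function is of class $C^1$. Since the $\varphi_n$ are $2$-Lipschitz, it therefore suffices to show that each of them is Fréchet differentiable. This is clear in case (II).

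In case (I), if $B$ has nonempty interior, then $e_m\to0$ pointwise on $X$. Let $J(a)$ be the quantity maximized in (8) for $x=y$. The coordinatewise limit $a$ considered above, for $i=n$, is a maximizer of $J$, because $(e_m(y))\in c_0$ and $Q$ is lower semicontinuous on $A_n$ for coordinatewise convergence. Moreover $f_n=\sum a_me_m$. The identity

$$J\big(\tfrac12(a+a')\big)=\tfrac12\big(J(a)+J(a')\big)+\tfrac1{4n}Q(a-a')$$

shows that every maximizing sequence $(a^j)$ satisfies $Q(a^j-a)\to0$. So $a^j\to a$ coordinatewise and $\sum_ma^j_m\to\sum_ma_m$. All terms being nonnegative, $\|a^j-a\|_1\to0$.

Given nonzero vectors $z_j\to0$, choose $a^j$ realizing $\varphi_n(y+z_j)$ up to $\|z_j\|^2$. This sequence is maximizing for $J$, and

$$0\le\varphi_n(y+z_j)-\varphi_n(y)-f_n(z_j)\le2\|a^j-a\|_1\|z_j\|+\|z_j\|^2=o(\|z_j\|).$$

Thus $\varphi_n$ is Fréchet differentiable at $y$.

We can now answer our question.

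THEOREM 4.2. *For a nonempty bounded closed convex subset $B$ of a Banach space, the following assertions are equivalent:*

- (a) *$B$ is weakly compact;*
- (b) *for every convex body $E$, the points kept by $B$ are dense in $\operatorname{bd}(E)$;*
- (c) *every convex body, bounded or not, has a boundary point kept by $B$.*

PROOF. Proposition 2.2 shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 4.1.

Let us turn to functions. As in [12], $X\times\mathbf R$ is normed by $(\|x\|^2+r^2)^{1/2}$, and the $\varepsilon$-regularized function $\varphi_\varepsilon$ is defined by $\operatorname{epi}(\varphi_\varepsilon)=(\operatorname{epi}\varphi)_\varepsilon$. One always has $\varphi_\varepsilon\ge\varphi$.

COROLLARY 4.3. *The following assertions are equivalent:*

- (a) *$X$ is reflexive;*
- (b) *every convex body with a $C^1$ boundary has a boundary point kept by $B_X$;*
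- (c) *for every continuous convex $\varphi:X\to\mathbf R$, the set of points $y$ such that $\varphi_\varepsilon(y)=\varphi(y)$ for some $\varepsilon>0$ is dense;*
- (d) *for every Lipschitz convex $\varphi$ of class $C^1$, this set is nonempty.*

PROOF. If $X$ is reflexive, Theorem 4.2 gives (b). Applied to $\operatorname{epi}\varphi$ in $X\times\mathbf R$, it gives (c), hence (d).

If $X$ is not reflexive, let $\varphi$ be the $C^1$ function of Theorem 4.1 for $B=B_X$. It has no minimizer, so $\varphi'$ never vanishes and its sublevel sets have $C^1$ boundaries. Thus (b) fails. It remains to show that $\varphi_\varepsilon(y)>\varphi(y)$ for all $y$ and $\varepsilon$.

Otherwise $\operatorname{epi}\varphi$ contains balls of radius $\varepsilon$ with centers $(x_j,\varphi(y)+s_j)$ such that

$$\limsup\big(\|x_j-y\|^2+s_j^2\big)\le\varepsilon^2 .$$

We may assume $s_j\to s$. These balls lie above the tangent hyperplane at $(y,\varphi(y))$, so

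$$s_j-\varphi'(y)(x_j-y)\ge\varepsilon\big(1+\|\varphi'(y)\|^2\big)^{1/2}.$$

If $|s|=\varepsilon$, then $x_j\to y$ and this inequality contradicts $\varphi'(y)\ne0$. Hence $\rho:=(\varepsilon^2-s^2)^{1/2}>0$.

For large $j$, the section of the $j$-th ball at height $\varphi(y)$ is a ball of $X$ with center $x_j$, contained in $E:=\{\varphi\le\varphi(y)\}$. The radii tend to $\rho$, so these sections eventually lie in $E_{\rho/2}$. Their distances to $y$ tend to $0$, since $\limsup\|x_j-y\|\le\rho$. Thus the boundary point $y$ belongs to $E_{\rho/2}$, contrary to Theorem 4.1.

## 5. The case of bounded bodies

Recall that $X$ is a *Grothendieck space* if every weak\* null sequence of $X^*$ is weakly null. A Grothendieck space whose dual ball is weak\* sequentially compact is reflexive. The next theorem therefore applies to all separable nonreflexive spaces. Its proof is independent of section 3.

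THEOREM 5.1. *Suppose $X$ is not a Grothendieck space, and let $0<\gamma<1$. There is a norm $|\cdot|$ on $X$ with $(1-\gamma)\|\cdot\|\le|\cdot|\le\|\cdot\|$ whose closed unit ball $E$ is peeled by $B_X$.*

PROOF. There are $\theta\in(0,1]$, a weak\* null sequence $(g_m)_{m\ge0}$ in $B_{X^*}$ and $z\in B_{X^{**}}$ such that $z(g_m)\ge\theta$ for all $m$. Let $K_m$ be the convex hull of $\{g_i:i\ge m\}$. Its elements have norms in $[\theta,1]$. For $f\in B_{X^*}$ put

$$\tau_m(f):=\sup\{\tau\ge0:(f+\tau K_m)\cap B_{X^*}\ne\emptyset\}.$$

This number is nonincreasing in $m$, and $1-\|f\|\le\tau_m(f)\le2/\theta$.

Set $C:=3/(\theta\gamma)$, $\alpha:=1/(2C)$ and $r_n:=\gamma\alpha^n$. Say that $f$ has *rank* $n$ if $\|f\|\le1-r_n$ and $\tau_m(f)<Cr_n$ for some $m$. Every element of $(1-\gamma)B_{X^*}$ has rank $0$. A form of rank $n+1$ has norm greater than $1-Cr_{n+1}=1-r_n/2$.

We claim that if $f$ has rank $n$, then $f+[0,Cr_n]K_m$ contains a form of rank $n+1$ for every large $m$. Let $\tau_m(f)<Cr_n$. Take $\tau\ge0$ and $k\in K_m$ with $\|f+\tau k\|\le1$, and put $f':=f+(1-\alpha)\tau k$. Then

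$$\|f'\|\le\alpha(1-r_n)+1-\alpha=1-r_{n+1}.$$

The convexity of $K_m$ gives $\tau_m(f')\le\tau_m(f)-(1-\alpha)\tau$. When $\tau$ is close to $\tau_m(f)$, the right hand side is close to $\alpha\tau_m(f)$, which is less than $Cr_{n+1}$. This proves the claim.

Let $G_0:=(1-\gamma)B_{X^*}$, and let $G_{n+1}$ be the set of forms of rank $n+1$ in $G_n+[0,Cr_n]K_n$. By the claim, each $f\in G_n$ is the weak\* limit of a sequence in $G_{n+1}$. Define

$$|x|:=\sup\Big\{|f(x)|:f\in\bigcup_nG_n\Big\}.$$

This norm satisfies the required inequalities.

Suppose $x+tB_X\subset E$, and let $f\in G_n$ be the weak\* limit of forms $f_m\in G_{n+1}$. From $|f_m(x)|+t\|f_m\|\le1$ we get $|f(x)|+t(1-r_n/2)\le1$. Since $\|f\|\le1-r_n$, it follows that

$$|f(y)|\le1-tr_n/2\qquad(y\in E_t,\ f\in G_n).$$

The same bound holds for $f\in G_i$ with $i<n$, because $G_i$ lies in the weak\* closure of $G_n$. For $i>n$ we have $G_i\subset G_n+[0,2Cr_n]K_n$. Hence every $y\in E_t$ satisfies

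$$|y|\le1-r_n\Big(\frac t2-2C\sup_{m\ge n}|g_m(y)|\Big)$$

for all $n$. The right hand side is less than $1$ for large $n$.

COROLLARY 5.2. *A separable Banach space is reflexive if and only if every bounded symmetric convex body has a boundary point kept by $B_X$.*

COROLLARY 5.3. *In the situation of Theorem 5.1, no point of $\operatorname{int}(E)$ has a $\|\cdot\|$-nearest point in $X\setminus\operatorname{int}(E)$, and no point of $X$ has a $|\cdot|$-farthest point in $B_X$.*

PROOF. A nearest point to $x\in\operatorname{int}(E)$, at distance $t$, would belong to $x+tB_X\subset E_t\subset\operatorname{int}(E)$. If $b\in B_X$ were farthest from $x$, at distance $r$, then $r^{-1}(B_X-x)$ would be contained in $E$ and would contain the boundary point $r^{-1}(b-x)$.

Some Grothendieck spaces, such as $\ell_\infty$ and $L_\infty[0,1]$ with their usual norms, can be treated directly.

PROPOSITION 5.4. *The conclusion of Theorem 5.1 holds for $X=C(K)$ with the supremum norm, for every infinite compact Hausdorff space $K$.*

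PROOF. Take distinct points $\omega_n\in K$ with a cluster point $\omega$ different from all of them, and put $e_n:=\delta_{\omega_n}-\delta_\omega$. For positive numbers $\lambda_n$ with small sum, let

$$|x|:=\|x\|+\sum\lambda_n|e_n(x)|.$$

Up to a dilation, it suffices to show that the unit ball $E$ of this norm is peeled.

Let $y\in E_t$. Choose $\omega'\in K$ and signs $s,s_i$ with $sy(\omega')=\|y\|$ and $s_ie_i(y)=|e_i(y)|$. Choose $n$ with $\omega_n\ne\omega'$ and $|e_n(y)|<t$, and put $f:=s\delta_{\omega'}+\sum_{i\ne n}\lambda_is_ie_i$. Since $f$ has no atom at $\omega_n$,

$$\tfrac12\big(\|f+\lambda_ne_n\|+\|f-\lambda_ne_n\|\big)\ge\|f\|+\lambda_n.$$

Both forms $f\pm\lambda_ne_n$ are majorized by $|\cdot|$. Thus $x+tB_X\subset E$ implies $f(x)+t\|f\|\le1-t\lambda_n$. Hence $f(y)\le1-t\lambda_n$ and $|y|=f(y)+\lambda_n|e_n(y)|<1$.

## 6. Comparisons with other results

Proposition 2.2 uses only the attainment of suprema on $B$. Together with Theorem 4.1, whose proof does not invoke it, it therefore gives back the theorem of James [8]. Section 3 nevertheless owes much to the proofs of that theorem. The slope estimate behind (4) and the subtraction of a weak\* cluster point come from James [8] and Pryce [16]. The stabilization of $\ell_1$-blocks goes back to James [9] and to Hagler and Johnson [7]. Morillon [14] and Pfitzner [15] used such blocks, together with Rosenthal's theorem, for problems of attainment. Here one needs the estimate simultaneously for a whole convex set of linear forms, and a convex function which turns it into the margin (6).

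For a convex body $E$, the inclusion $E'_t\subset\operatorname{int}(E)$ for all $t$ means that $X\setminus\operatorname{int}(E)$ is antiproximinal. In reflexive spaces this is excluded by the results of Lau [11] and of Borwein and Fitzpatrick [2], and we claim no novelty for that direction. Deville and Zizler [5] characterized weak compactness in terms of farthest points. Edelstein and Thompson [6] found a bounded antiproximinal convex body in $c_0$; see [3] for a survey of such examples. Balaganskii [1] constructed in $L_1[0,1]$ a bounded convex body the closure of whose complement is antiproximinal.

These results concern attainment, that is, sets such as $E'_{tB}$. The first example of section 2 shows that the absence of attainment says nothing about their closures $E_{tB}$. Even at the level of attainment, the bounded examples known to us lie in particular spaces, whereas Corollary 5.3 holds for any given norm on any space which is not a Grothendieck space. The first step in the proof of Theorem 5.1 is akin to the weak\* density, in the dual sphere of a nonreflexive space, of the forms which do not attain their norm [4], [10].

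One case remains undecided. We do not know whether every nonreflexive Grothendieck space, with an arbitrary norm, contains a *bounded* convex body peeled by its unit ball.
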